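# Wigner–Dyson Statistics and Delocalization for Two Interacting Particles on a Finite Disordered Lattice with a Large Random-Matrix Cross-Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two particles with an on-site interaction $U$ on a connected disordered lattice, every site of which carries the same $n\times n$ matrix from the Gaussian Unitary Ensemble (GUE). The size of the lattice is fixed, but may exceed the one-particle localization length by any factor. We let $n\to\infty$, in the symmetry sector which feels the interaction and at energies where all two-particle lattice states are open channels. For every fixed $U\neq0$ and almost every potential, we prove that the energy-averaged local level statistics converge to the sine process. We also prove that all but a vanishing fraction of the eigenstates spread over the whole lattice. The interaction is deterministic and is not assumed to be weak.

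&nbsp;

The level statistics of one particle in a random potential reflect the extent of its eigenstates. In a metallic sample much smaller than the localization length $L_1$, one expects the Wigner–Dyson statistics of the Gaussian ensembles. In a much larger sample, distant regions contribute separate series of levels, and the rigidity is lost.

Shepelyansky [1] and Imry [2] argued that two interacting particles (TIP) can extend well beyond $L_1$; Ref. [3] reviews the numerical evidence. Weinmann and Pichard [4] related this effect to the TIP level statistics at the scale $L_1$. They replaced the interaction by independent Gaussian matrix elements, restricted the analysis to small $U$, and compared the resulting rigidity with simulations of the true Hamiltonian.

Wigner–Dyson statistics is now proved for a diagonal matrix with a sufficiently strong Gaussian perturbation [5], and for sums of two matrices related by a Haar rotation of the whole Hilbert space [6]. These results do not apply to the TIP Hamiltonian. Its interaction is deterministic, its rank is of the order of the square root of the dimension, and there are only about as many random parameters as levels. For a related Kronecker sum with a diagonal coupling, Fan and Ma [7] control the resolvent at a fixed distance from the real axis. We know of no published result for such Hamiltonians at the scale of the level spacing.

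We give an example in which Wigner–Dyson statistics can be proved without the Gaussian replacement, without small $U$, and without restricting the sample to the size $L_1$. The last step uses the loop equation criterion of Bourgade and Huang [8].

Let $k$ be a fixed Hermitian matrix on a lattice of $L$ sites, for instance a sample of the Anderson model. Each site carries $n$ orbitals, and the one-particle Hamiltonian is $k\otimes1+1\otimes h$. Here $h$ is an $n\times n$ GUE matrix with levels $\epsilon_A$ and semicircle density $\rho_1$ on $[-2,2]$. Along the lattice, the one-particle eigenfunctions are exactly those of $k$.

Two particles in the same orbital of the same site have an extra energy $U$. The symmetric two-particle space splits into two invariant sectors. The sector $\wedge^2\mathbb C^L\otimes\wedge^2\mathbb C^n$ is annihilated by the interaction, and we discard it, as one discards triplet states. The other is $\mathcal K\otimes\mathcal H$, where $\mathcal K=\mathrm{Sym}^2\mathbb C^L$ and $\mathcal H=\mathrm{Sym}^2\mathbb C^n$ has dimension $N=n(n+1)/2$. With $a^{(2)}=a\otimes1+1\otimes a$, the Hamiltonian there is

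$$H=\Omega\otimes1+1\otimes D+V\otimes P,\tag{1}$$

$$\Omega=k^{(2)},\qquad D=h^{(2)},\qquad V=U\sum_{x=1}^L|xx\rangle\langle xx|,\qquad P=\sum_{p=1}^n|pp\rangle\langle pp| .$$

We denote the eigenvalues and eigenvectors of $H$ by $\lambda_j,\Psi_j$, and the eigenvalues of $\Omega$ by $\omega$. We put $\rho_2=\rho_1*\rho_1$ and $\rho(E)=\mathrm{Tr}\,\rho_2(E-\Omega)$.

**Theorem.** *Fix $k$ and a real $U\ne0$. Let $I$ be a compact interval of positive length with $|E-\omega|<4$ for all $E\in I$ and all $\omega$. Assume that*

*(A) only multiples of the identity commute with both $\Omega$ and $V$.*

*Then, as $n\to\infty$:*

*(i) If $E$ is uniform on $I$ and independent of $h$, the points $N\rho(E)(\lambda_j-E)$ converge in law, for the vague topology, to the determinantal process with kernel $\sin\pi(x-y)/\pi(x-y)$.*

*(ii) With probability tending to one, all but $o(N)$ of the eigenstates with $\lambda_j\in I$ satisfy*

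$$\mathrm{Tr}_{\mathcal H}\,\Psi_j\Psi_j^*=\rho_2(\lambda_j-\Omega)/\rho(\lambda_j)+o(1).\tag{2}$$

*Moreover, (A) holds for Lebesgue almost every diagonal of $k$ whenever the hopping terms of $k$ connect the lattice.*

An interval $I$ exists whenever the spectrum of $k$ has width less than 4, which only fixes the unit of energy for $k$. The main term of (2) lies between $c/L^2$ and $C/L^2$, with constants depending only on the margin in $|E-\omega|<4$. The pair is therefore spread over all lattice configurations, however short $L_1$ is. For $L=1$, the theorem concerns a Hubbard pair in a single chaotic dot.

We first prove the last assertion. Failure of (A) is an algebraic condition on the potential, so one example suffices. After rescaling, take $k=\mathrm{diag}(v)+tk_0$, where $k_0$ is the hopping matrix, $t$ is small and the sums $v_x+v_y$ $(x\le y)$ are distinct. Then $\Omega$ has simple spectrum.

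The eigenvector attached to site $y$ is $\phi_y(x)=t^{\mathrm{dist}(x,y)}(C_{xy}+O(t))$. Here $C_{xy}$ sums, over shortest paths, products of hoppings and of factors $(v_y-v_{x'})^{-1}$. Distinct shortest paths visit distinct sets of sites, so $C_{xy}\neq0$ for generic $v$. The element of $V$ between $\phi_x\phi_x$ and $\phi_x\phi_y$ is a nonzero multiple of

$$\sum_{x'}|\phi_x(x')|^2\,\overline{\phi_x(x')}\,\phi_y(x')=t^{\mathrm{dist}(x,y)}(C_{xy}+O(t))\neq0 .$$

Thus $V$ connects all eigenvectors of $\Omega$, which is (A).

We next isolate what is needed from the spectrum of $h$. Let $\xi$ be the empirical distribution of the $N$ eigenvalues of $D$, let $f(\zeta)=\int(\lambda-\zeta)^{-1}d(\xi-\rho_2)$, and put $\eta_0=n^{-1.1}$. Call the spectrum and an energy $E_0\in I$ *good* if $\|h\|\le3$, no interval of length $1/n$ contains more than $\log^2n$ levels $\epsilon_A$, and

$$\sum_\omega\int\frac{|f(x+i\eta_0)|\,dx}{|x+\omega-E_0|+1/n}\le n^{-1/3}.\tag{3}$$

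**Lemma 1.** *For $E_0$ uniform on $I$, the spectrum and $E_0$ are good with probability tending to one.*

*Proof.* The bound on $\|h\|$ is classical. The mean density $\bar\rho$ of the $\epsilon_A$ satisfies $|\bar\rho-\rho_1|\le C/(n(4-x^2))$ for $|x|\le2-Cn^{-2/3}$ [9]. Hence $\|\bar\rho-\rho_1\|_{L^1}\le Cn^{-1}\log n$. The determinantal formula and $\det(1+X)\le e^{\mathrm{Tr}X}$ give

$$\mathbb E\exp\sum_Ag(\epsilon_A)\le\exp\Big(n\int(e^g-1)\bar\rho\Big)$$

for bounded real $g$. Indicator functions give the bound $\log^2n$. Small multiples of sines and cosines show that $\chi(t)=n^{-1}\sum_Ae^{-it\epsilon_A}$ obeys $\mathbb E|\chi-\hat\rho_1|^4\le Cn^{-2}$, uniformly in $t$. Since $\hat\xi=\chi^2+O(1/n)$, Plancherel's identity yields

$$\mathbb E\int|f(x+i\eta_0)|^2dx\le C\int_0^\infty e^{-2\eta_0t}\big(n^{-2}+n^{-1}|\hat\rho_1|^2\big)dt\le Cn^{-0.9}.$$

By Cauchy–Schwarz, the left side of (3) has mean $O(n^{-0.45}\log n)$. ∎

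From now on we fix a good spectrum and $E_0$. All estimates are uniform in this choice, and the eigenvectors of $h$ remain Haar distributed. We write $X\prec Y$ or $X=O_\prec(Y)$ if, for all $c,C>0$, $|X|\le n^cY$ outside an event of probability $O(n^{-C})$. Our quantities are polynomially bounded and polynomially Lipschitz in their parameters. By a net argument, such estimates therefore hold simultaneously for all parameter values. This calculus and the continuity argument used below are standard [10].

Greek indices label the orthonormal states $|pq\rangle$ of $\mathcal H$. For an operator $X$ on $\mathcal K\otimes\mathcal H$, the entries $X_{\alpha\beta}$ are matrices on $\mathcal K$, and $\|X\|_\infty$ is their largest norm. The letters $Y,Y'$ denote matrices on $\mathcal K$. We use $\|\cdot\|_1,\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Define

$$\langle X\rangle=\frac1N\sum_\alpha X_{\alpha\alpha},\qquad\langle X\rangle_P=\frac1n\sum_pX_{pp,pp}.$$

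The one-body reduction $\gamma(X)$ is the $n\times n$ matrix with $\mathrm{Tr}\,a\gamma(X)=\mathrm{Tr}\,a^{(2)}X$ for all $a$. Put

$$\theta(X)=N^{-1}\Big(\|X\|_2+\max_{\|Y\|\le1}\|\gamma(YX)\|_2\Big)\le3\|X\|_1/N .$$

The interaction breaks the unitary invariance of $h$. If we switch it off on a set $S$ of orbitals, the invariance under the group $\mathrm U(S)$ is restored. The next lemma exploits this. Fix $0<\delta\le1/20$, put $K=\lceil n^\delta\rceil$, and let $\mathcal H_S=\mathrm{Sym}^2\mathbb C^S$.

**Lemma 2.** *Let the law of $X$ be invariant under permutations of the orbitals. For each set $S$ of $K$ orbitals, let $Z^S$ be an operator on $\mathcal K\otimes\mathcal H_S$ whose law, up to a random summand $Y\otimes1$, is invariant under conjugation by $\mathrm U(S)$. Let $b$ be a random variable with $\|X\|_\infty\le b$ and $\|Z^S_{\alpha\beta}-X_{\alpha\beta}\|\le b/K$ for all $S$ and all $\alpha,\beta$ in $\mathcal H_S$. Then*

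$$\|X\|_\infty\prec\|\langle X\rangle\|+\theta(X)+K^{-1/4}b,\qquad\langle X\rangle_P-\langle X\rangle\prec K^{-1/2}b.\tag{4}$$

*Proof.* Taking components, we may assume $\dim\mathcal K=1$. Fix $S$. Write $Z=Z^S$, let $Z_0$ be its normalized trace, and let $\gamma_S$ be the reduction on $\mathcal H_S$.

The operators on $\mathcal H_S$ form three inequivalent irreducible representations of $\mathrm U(S)$. These are the scalars, the operators $a^{(2)}$ with $\mathrm{Tr}\,a=0$, and $\ker\gamma_S$. The last two have dimensions $K^2-1$ and $K^2(K-1)(K+3)/4$. Since $\gamma_S(a^{(2)})=(K+2)a$ for traceless $a$, the second component of $Z$ has norm at most $K^{-1/2}\|\gamma_S(Z)\|_2$.

Conjugate $Z$ by an independent Haar unitary and take its scalar product with a fixed operator $F$. By Schur orthogonality, the variance is $\sum_i\|F_i\|_2^2\|Z_i\|_2^2/\dim_i$, summed over the two nontrivial components. Every centered $L^r$ norm is at most $C_r$ standard deviations. Indeed, $\mathrm U(K)$ satisfies a logarithmic Sobolev inequality with constant $O(1/K)$, and these representations have Casimir eigenvalues $O(K)$, so hypercontractivity applies [11].

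Take $F=|\alpha\rangle\langle\beta|$, for which $\|\gamma_S(F)\|_2\le2$. Then take $F=K^{-1}\sum_{p\in S}|pp\rangle\langle pp|$, whose second component vanishes. We obtain

$$Z_{\alpha\beta}\prec|Z_0|+K^{-2}\big(\|Z\|_2+\|\gamma_S(Z)\|_2\big),\qquad\frac1K\sum_{p\in S}Z_{pp,pp}-Z_0\prec K^{-5/2}\|Z\|_2\le CK^{-1/2}b .$$

By permutation invariance, $S$ may be regarded as a uniform sample of the orbitals. Apply Azuma's inequality for sampling without replacement to the arrays

$$X_{pp,pp},\qquad X_{pq,pq},\qquad|X_{pq,rt}|^2,\qquad X_{pr,qr}\overline{X_{pt,qt}} .$$

For each, the average over indices in $S$ differs from the full average by $O_\prec(K^{-1/2})$ times the largest term. Coinciding indices and the replacement of $X$ by $Z$ cost a further $O(b/K)$ for the first two arrays and $O(b^2/K)$ for the last two. Hence $K^{-1}\sum_SZ_{pp,pp}$ and $Z_0$ equal $\langle X\rangle_P$ and $\langle X\rangle$ up to $O_\prec(K^{-1/2}b)$, and

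$$K^{-2}\big(\|Z\|_2+\|\gamma_S(Z)\|_2\big)\prec\theta(X)+K^{-1/4}b .$$

Polynomially many sets $S$ cover all entries of $X$, which proves (4). ∎

We now apply this to the resolvent $G=(H-z)^{-1}$, where $z=E+i\eta$ and $|E-E_0|\le1/n$. Let

$$m=\langle G\rangle,\qquad d=\langle G\rangle_P,\qquad m_*(z)=\int(\Omega+\lambda-z)^{-1}\rho_2(\lambda)\,d\lambda .$$

Since $\hat\rho_2(t)=O(t^{-3})$, the function $m_*$ is Lipschitz up to the real axis. By the choice of $I$, $\mathrm{Im}\,m_*\ge c$ for $\eta\le1$, and $1+m_*V$ has a bounded inverse for all $\eta\ge0$. Set

$$\kappa=1+mV\otimes P,\qquad\mathcal E=G-\kappa^{-1}m,\qquad\Lambda=\|\mathcal E\|_\infty,\qquad T=V(1+mV)^{-1},\qquad\sigma=\tfrac nN\,T .$$

Direct multiplication gives the optical theorem

$$-\mathrm{Im}\,T=T^*(\mathrm{Im}\,m)\,T=T(\mathrm{Im}\,m)\,T^* .\tag{5}$$

Call $z$ *regular* if $\Lambda\le K^{-2}$ and $\|m-m_*\|\le c_1$, where $c_1$ is a small constant.

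**Lemma 3.** *The following hold on the event that $z$ is regular.*

*(a) $\Lambda\prec\theta(G)+n^{-1/2}$.*

*(b) If $B$ is block diagonal in the product eigenbasis of $D$, with deterministic blocks, then*

$$\mathrm{Tr}\,(V\otimes P-\sigma)GB\prec nK^{-1/2}\big(\|\langle GB\rangle\|+\theta(GB)\big).$$

*(c) If $B=Y\otimes1+\frac Nn\,Y'\otimes P$ with $Y,Y'$ bounded, and $\eta\le1/(nK)$, then*

$$(1+mV)\langle GBG^*\rangle_P(1+mV)^*=\langle GBG^*\rangle+O_\prec(K^{-1/2}/\eta).$$

*Proof.* Let $P_S=\sum_{p\in S}|pp\rangle\langle pp|$, $V_S=V\otimes P_S$ and $G^S=(H-V_S-z)^{-1}$. Then $G^S=G+GV_SG^S$, and $1-\kappa^{-1}mV_S=\kappa^{-1}$ on $\mathcal K\otimes\mathcal H_S$. For rows in $\mathcal H_S$ this gives

$$G^S=\kappa G+\kappa\mathcal EV_S\,G^S.\tag{6}$$

The matrix $\kappa\mathcal EV_S$ has at most $K$ nonzero block columns, so its absolute row sums are $O(1/K)$.

For (a), take $Z^S=G^S-m$ and $X=\kappa\mathcal E(1+Vm\otimes P)$. Here and below, $Z^S$ is restricted to $\mathcal H_S$. Equation (6) reads $Z^S=X+\kappa\mathcal EV_SZ^S$, so we may use $b=C\|X\|_\infty$. For (b), take $Z^S=G^SB$ and $X=\kappa GB$, again with $b=C\|X\|_\infty$.

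In both cases the term $K^{-1/4}b$ in (4) is absorbed by the left side. The extra factors in $X$ affect only the rows and columns $pp$. They change $\|\cdot\|_2$ and $\|\cdot\|_\infty$ by bounded factors, and the other terms in the first bound of (4) by $O(\|X\|_\infty/n)$. Now (a) follows from $\langle\mathcal E\rangle=O(1/n)$ and $\theta(\kappa^{-1}m)=O(n^{-1/2})$. For (b), multiply the second bound of (4) by $nT$ and take the trace.

For (c), take $X=\kappa GBG^*\kappa^*$ and $Z^S=G^S(B-\frac NnY'\otimes P_S)G^{S*}$. The subtracted term changes entries by $O(n)$, so $b=C(\|X\|_\infty+nK)$ is admissible. With $B_+=1+\frac NnP$,

$$\|GBG^*\|_1\le C\eta^{-1}\,\mathrm{Tr}\,B_+\mathrm{Im}\,G\le CN/\eta.\tag{7}$$

Hence $b\prec1/\eta$, and (4) gives (c). ∎

These estimates close, down to nearly the level spacing.

**Proposition 4.** *For $|E-E_0|\le1/n$ and $K^6/N\le\eta\le n$,*

$$\Lambda\prec(N\eta)^{-1/2}+n^{-1/4},\qquad m-m_*\prec K^{-1/2},\qquad\frac{\|\gamma(|G|)\|}N\prec n^{-1/2}+\frac{K^{-1/2}}{N\eta}.\tag{8}$$

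*Proof.* The point $E+in$ is regular, and (8) improves on regularity by a power of $n$. By continuity in $\eta$, it suffices to prove (8) on the event that $E+iy$ is regular for all $y\in[\eta,n]$.

Let $R(\lambda)=(\Omega+\sigma+\lambda-z)^{-1}$. We claim that, for $|\mathrm{Im}\,\lambda|\le\eta_0$,

$$\|R(\lambda)\|\le C\sum_\omega\big(|\lambda+\omega-z|+1/n\big)^{-1}.\tag{9}$$

As $n\eta_0\to0$, it suffices to treat real $\lambda$. A Neumann series works unless $|\lambda+\omega-z|\le C/n$ for some $\omega$. In that case let $\phi$ be a unit vector with $\|R^{-1}\phi\|=t/n$, $t\le1$. Then $\phi$ is within $O(1/n)$ of an eigenspace of $\Omega$. By (A) and $U\neq0$, $V$ is injective on this eigenspace, so $\|V\phi\|\ge c$. By (5), the imaginary part of $\phi^*R^{-1}\phi$ gives $\|V\phi\|^2\le Ct$. Thus $t\ge c$, proving (9).

Put $M=(\Omega+D+\sigma-z)^{-1}$, so that $\|M\|\le Cn$ and $\langle M\rangle=\int R\,d\xi$. Cauchy's formula on the line $\mathrm{Im}\,\zeta=\eta_0$ gives

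$$\Big\|\int R\,d(\xi-\rho_2)\Big\|\le\int|f(x+i\eta_0)|\,\|R(x+i\eta_0)\|\,dx\le Cn^{-1/3},$$

by (3) and (9). Since $\mathrm{Im}\,\sigma\le0$, Duhamel's formula bounds $\|\int R\rho_2-m_*\|$ by $\|\sigma\|\int_0^\infty t|\hat\rho_2|\,dt$. Therefore

$$\langle M\rangle-m_*=O(n^{-1/3}).\tag{10}$$

Define $\vartheta^2=(N\eta)^{-1}+\|\gamma(|G|)\|/N$. The polar decomposition of $G$ and the inequality $a^{(2)*}a^{(2)}\le2(a^*a)^{(2)}$ give

$$|\mathrm{Tr}\,a^{(2)}GB|^2\le2\|a\|_2^2\,\|\gamma(|G|)\|\;\mathrm{Tr}\,B^*|G|B .$$

Together with $G^*G\le|G|/\eta$, this yields

$$\theta(GB)\le C\vartheta\,\big(N^{-1}\mathrm{Tr}\,B^*|G|B\big)^{1/2}.\tag{11}$$

Let $Q$ project on a set of product eigenstates of $D$, and put $q=N^{-1}\mathrm{Tr}\,Q|G|$. We use $G-M=-M(V\otimes P-\sigma)G$ and Lemma 3(b) with $B=QYM$. The random $\sigma$ inside $M$ is allowed by the net argument. As $Q$ commutes with $M$, we have $\|\langle GB\rangle\|\le Cnq$, and (11) gives $\theta(GB)\le Cn\vartheta\sqrt q$. Hence

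$$\langle(G-M)Q\rangle\prec K^{-1/2}(q+\vartheta^2).\tag{12}$$

Since $H$ is bounded, the spectral theorem gives

$$|G(z)|\le C\sum_{l\ge0:\ 2^l\eta\le\max(\eta,1)}\mathrm{Im}\,G(E+i2^l\eta).\tag{13}$$

The sum has $O(\log n)$ terms, and $q$ and $\vartheta$ decrease as the imaginary part grows. In particular $N^{-1}\mathrm{Tr}|G|\prec1$.

Divide $[-3,3]$ into intervals of length $n^{-1/2}$. For each, let $Q$ project on the states with at least one level $\epsilon_A$ in that interval. By (9) and goodness, $\langle MQ\rangle\prec n^{-1/2}$. Insert (12) in (13) and absorb the term $K^{-1/2}q$. This gives $q\prec n^{-1/2}+K^{-1/2}\vartheta^2$ for every interval.

To pass to an operator norm, let $J_{rp}=(|r\rangle\langle p|)^{(2)}$. Then $[J_{pp},P]=0$ and

$$[J_{rp},P]=\sqrt2\,\big(|pr\rangle\langle pp|-|rr\rangle\langle pr|\big),\qquad p\ne r.\tag{14}$$

The positive matrix $\gamma(\mathrm{Im}\,G)$ satisfies $[h,\gamma(\mathrm{Im}\,G)]=-\gamma([V\otimes P,\mathrm{Im}\,G])$. By (14), this commutator has Hilbert–Schmidt norm $O(n\Lambda)$. In the eigenbasis of $h$, the blocks of $\gamma(\mathrm{Im}\,G)$ between distinct nonadjacent intervals thus have total norm $O(n^{3/2}\Lambda)$. By positivity, the block tridiagonal part has norm at most $6N\max q$. Using (13) again,

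$$\|\gamma(|G|)\|/N\prec n^{-1/2}+K^{-1/2}\vartheta^2 .$$

It follows that $\vartheta^2\prec(N\eta)^{-1}+n^{-1/2}$, which gives the third bound in (8). Lemma 3(a) and (11) give the first. Equations (10) and (12) with $Q=1$ give the second. ∎

Take $\delta=1/20$ for the moment, and put

$$\tau=n^{-1/40},\qquad\eta_1=K^6/N,\qquad\eta_2=n^{1/2}/N .$$

At $z=\lambda_j+i\eta_1$ we have $\Psi_j\Psi_j^*\le\eta_1|G|$. Hence

$$\|\gamma(\Psi_j\Psi_j^*)\|\prec\tau\qquad\text{for }|\lambda_j-E_0|\le1/n.\tag{15}$$

No one-particle state keeps a finite occupation in these eigenstates.

We turn to their distribution over the lattice. From here on $m_*$ denotes $m_*(E_0+i0)$, and $T$ is evaluated at $m_*$. Put

$$d_*=(m_*^{-1}+V)^{-1},\qquad\mu=\mathrm{Im}\,m_*=\pi\rho_2(E_0-\Omega),\qquad\nu=\mathrm{Im}\,d_* .$$

Both $\mu$ and $\nu$ are uniformly positive definite. As in the proof of eigenstate thermalization for Wigner matrices [12], we bound the matrix elements $B_{ij}=\Psi_i^*B\Psi_j$ through a product of two resolvents.

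**Proposition 5.** *Let $B=Y\otimes1+\frac NnY'\otimes P$, with $Y,Y'$ bounded and Hermitian and $\mathrm{Tr}(Y\mu+Y'\nu)=0$. Then*

$$\sum_{|\lambda_i-E_0|\le\eta_2+\eta_1}\ \sum_{|\lambda_j-\lambda_i|\le\eta_1}|B_{ij}|^2\prec\tau^{1/2}N\eta_2.\tag{16}$$

*Proof.* Let $\eta_1\le\eta\le\eta_2$ and $X=GBG^*$. Put $\Phi=\eta\langle X\rangle$ and $\Phi_P=\eta\langle X\rangle_P$. By (7), $\Phi$ is bounded. By Lemma 3(c) and (8),

$$\Phi_P=(1-m_*T)\,\Phi\,(1-m_*T)^*+O_\prec(\tau).$$

Apply $\langle\cdot\rangle$ to the identity $(H-z)X-X(H-\bar z)=BG^*-GB$. The operator $D$ drops out, leaving the kinetic equation

$$[\Omega,\Phi]+\tfrac nN[V,\Phi_P]=O_\prec(\eta).\tag{17}$$

In particular $\Phi=\mu F+O_\prec(1/n)$, where $F$ is Hermitian and commutes with $\Omega$, hence with $m_*$.

Multiply (17) by $\frac NnF$ and take the trace. The first term vanishes. With $\tilde T=\mu^{1/2}T\mu^{1/2}$, the second equals, up to $O_\prec(\tau)$,

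$$2i\,\mathrm{Tr}\big(F^2\mu\,\mathrm{Im}\,T+F\tilde TF\tilde T^*\big)=-i\,\|[F,\tilde T]\|_2^2 ,$$

where we used both forms of (5). Since $n\eta\le\tau$, we get $[F,T]\prec\tau^{1/2}$. The same bound holds for $[F,V]=(1+Vm_*)[F,T](1+m_*V)$. By (A), $F$ is within $O_\prec(\tau^{1/2})$ of a scalar.

Moreover $\mathrm{Tr}\,\Phi=\mathrm{Tr}(Y\,\mathrm{Im}\,m+Y'\,\mathrm{Im}\,d)\prec\tau$. Hence $\Phi,\Phi_P\prec\tau^{1/2}$, and

$$\mathrm{Tr}\,BGBG^*=\tfrac N\eta\,\mathrm{Tr}(Y\Phi+Y'\Phi_P)\prec\tau^{1/2}N/\eta .$$

The function $\mathrm{Tr}\,BGBG$ is holomorphic. It is bounded by $C\,\mathrm{Tr}\,B_+GB_+G^*\prec N/\eta$, by (7) and Lemma 3(c). Its integral over $|E-E_0|\le\eta_2$ at height $\eta_1$ is therefore $O_\prec(N)$, as one sees by moving the contour up to height $\eta_2$. Since $2\,\mathrm{Tr}(B\,\mathrm{Im}\,G)^2=\mathrm{Tr}\,BGBG^*-\mathrm{Re}\,\mathrm{Tr}\,BGBG$,

$$\int_{E_0-\eta_2}^{E_0+\eta_2}\mathrm{Tr}\big(B\,\mathrm{Im}\,G(E+i\eta_1)\big)^2dE\prec N+\tau^{1/2}N\eta_2/\eta_1 .$$

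The left side is at least $c/\eta_1$ times the sum in (16), and $\eta_1\le\tau^{1/2}\eta_2$. ∎

Part (ii) of the theorem follows. By (8), the interval $|\lambda-E_0|\le\eta_2$ contains $(2+o(1))N\eta_2\rho(E_0)$ levels. By (16) with $Y'=0$, all but a fraction $o(1)$ of them satisfy (2). Integrating over the good $E_0$, we find at least $N\int_I\rho-o(N)$ such levels in $I$, with probability tending to one. The interaction has rank $Ln=o(N)$, so $I$ contains only $N\int_I\rho+o(N)$ levels in total.

With the eigenvectors under control, we can treat the levels. Let $E$ now be uniform on $[E_0-\eta_2,E_0+\eta_2]$, and let $\mathbb E$ include this average. Put $\mathcal N=N\,\mathrm{Tr}\,\mu=\pi N\rho(E_0)$ and

$$x_j=\mathcal N(\lambda_j-E),\qquad\psi_j=\sqrt{\mathcal N}\,\Psi_j,\qquad s(w)=\sum_j\frac1{x_j-w}-\frac{\mathrm{Re}\,\mathrm{Tr}\,m_*}{\mathrm{Tr}\,\mu}.$$

We write $G(w)$ for the resolvent at $E+w/\mathcal N$, with $w$ in a compact subset of $\mathbb C\setminus\mathbb R$. We shall show that, for any fixed number (possibly zero) of further points $w_j$, and uniformly on such compact sets,

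$$\mathbb E\Big[(s(w)^2+1)\prod_js(w_j)+\sum_j\partial_{w_j}\frac{s(w)-s(w_j)}{w-w_j}\prod_{l\ne j}s(w_l)\Big]\longrightarrow0.\tag{18}$$

Theorem 1.9 of Ref. [8], with $\beta=2$, applies to random functions of the form of $s$ that have finite moments. It states that (18) implies the vague convergence in law of the $x_j$ to the sine process of intensity $1/\pi$.

For $y\ge1$ we have $|(x-w)^{-1}-(x-iy)^{-1}|\le Cy\,\mathrm{Im}(x-iy)^{-1}$. Using (8) with arbitrarily small $\delta$, we obtain

$$G_{\alpha\beta}(w)\prec1,\qquad\psi_j(\alpha)\prec1\quad\text{for }|\lambda_j-E_0|\le1/n.\tag{19}$$

By (6) and the same argument, $G^S_{\alpha\beta}(w)\prec1$ when $|S|=2$ and $\alpha,\beta$ lie in $\mathcal H_S$.

Write $X\approx X'$ if $X-X'\prec1$ and $\mathbb E\|X-X'\|\le n^{-c}$ for some $c>0$. This relation survives averaging, and multiplication by quantities that are $O_\prec(1)$. By Cauchy's formula it also survives differentiation in the spectral parameters.

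Let $\ell=n^{1/1000}$ and $W=\{j:|x_j|\le\ell^2\}$, so that $|W|\prec\ell^2$. Put $c_j(w)=(x_j-w)^{-1}-(x_j-i\ell)^{-1}$. For $j\notin W$ we have $|c_j|\le C\ell^{-1}\mathrm{Im}(x_j-i\ell^2)^{-1}$. Therefore

$$G_{\alpha\beta}(w)=G_{\alpha\beta}(i\ell)+\sum_{j\in W}c_j(w)\,\psi_j(\alpha)\psi_j(\beta)^*+O_\prec(\ell^{-1}),\tag{20}$$

and $G_{\alpha\beta}(i\ell)\prec\ell^{-1/2}$ for $\alpha\neq\beta$. A given level belongs to $W$ with probability $O(\ell^2/(N\eta_2))$. Thus (16) and Cauchy–Schwarz give

$$\mathbb E\sum_{i,j\in W}\Big(\|\langle\psi_i\psi_j^*\rangle-\delta_{ij}\mu\|+\|\langle\psi_i\psi_j^*\rangle_P-\delta_{ij}\nu\|\Big)\prec\ell^3\tau^{1/4}\le n^{-0.003}.\tag{21}$$

By (8), $s(i\ell)\approx i$. Equations (20) and (21) then express both averaged resolvents through the scalar $s$:

$$m(w)\approx\mathrm{Re}\,m_*+\mu\,s(w),\qquad d(w)\approx\mathrm{Re}\,d_*+\nu\,s(w).\tag{22}$$

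We need one more decoupling estimate. Let $S=\{p,q\}$, let $a,a'\in S$, and let $\alpha,\beta,\alpha'$ range over $pp,pq,qq$. Write $\mathrm{Av}$ for $n^{-1}\sum_{r\notin S}$. Allowing each factor its own spectral parameter, define

$$\Xi^1_{aa'}=\mathrm{Av}\,G_{ar,a'r},\qquad\Xi^2_{aa'}=\mathrm{Av}\,G_{ar,\alpha}\otimes G_{\beta,a'r},$$

$$\Xi^3_{aa'}=\mathrm{Av}\,G_{ar,rr}\otimes G_{a'r,\beta},\qquad\Xi^4_{aa'}=\mathrm{Av}\,G_{ar,\alpha}\otimes G_{\alpha',rr}\otimes G_{a'r,\beta}.$$

**Lemma 6.** *We have $\Xi^1_{pp}\approx\Xi^1_{qq}$, $\Xi^2_{pp}\approx\Xi^2_{qq}$ and $\Xi^3_{pp}\approx0$.*

*Proof.* First let $a\ne a'$. All factors are then off-diagonal entries, and we insert (20). Up to $O_\prec(\ell^{-1/2})$, each component of $\Xi^1,\dots,\Xi^4$ is a combination, with coefficients $O_\prec(1)$, of components of

$$\mathrm{Av}\,\psi_i(ar)\otimes\overline{\psi_j(a'r)}\qquad\text{or}\qquad\mathrm{Av}\,\psi_i(ar)\otimes\overline{\psi_l(rr)}\otimes\psi_j(a'r),\qquad i,j,l\in W.$$

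View a $\mathcal K$-component of $\Psi_i$ as a symmetric $n\times n$ matrix $\hat\Psi_i$. Then $\|\hat\Psi_i\|_2\le1$, and $\|\hat\Psi_i\|^2\prec\tau$ by (15). Up to $O_\prec(1/n)$, the averages above are the $(a,a')$ entries of

$$\tfrac{2\mathcal N}n\,\hat\Psi_i\hat\Psi_j^*\qquad\text{and}\qquad\tfrac{2\mathcal N}n\,\hat\Psi_i\,\mathrm{diag}\big(\overline{\psi_l(rr)}\big)\,\hat\Psi_j .$$

These matrices have squared Hilbert–Schmidt norms $O_\prec(n^2\tau)$. By permutation invariance, the squared $(a,a')$ entries, summed over the indices in $W$, have mean $O_\prec(\ell^6\tau)$. Hence $\mathbb E\|\Xi_{aa'}\|\prec\ell^{-1/2}+\ell^6\tau^{1/2}$, so $\Xi_{aa'}\approx0$ for all four tensors.

Let $\tilde\Xi$ be the same tensors formed with $G^S$. We have

$$G^S=G+G(V_S+V_SG^SV_S)G,\qquad G=G^S+G^S(V_SGV_S-V_S)G^S .$$

The middle factors are supported on $\mathcal H_S$ and are $O_\prec(1)$. So the components of $\tilde\Xi^1_{aa'},\tilde\Xi^2_{aa'}$ are linear combinations of those of $\Xi^1_{aa'},\Xi^2_{aa'}$, and conversely. The coefficients are $O_\prec(1)$ and do not depend on $(a,a')$. The same is true of the pair $\Xi^3,\Xi^4$. In particular $\tilde\Xi_{pq}\approx\tilde\Xi_{qp}\approx0$.

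The law of $G^S$ is invariant under $\mathrm U(S)$, which acts unitarily on the Greek indices. Hence $\tilde\Xi\approx0$ also when its two Latin indices are contracted with any orthogonal pair of vectors in $\mathbb C^S$. The pair $|p\rangle\pm|q\rangle$ gives $\tilde\Xi_{pp}\approx\tilde\Xi_{qq}$. The tensors $\tilde\Xi^3,\tilde\Xi^4$ are bilinear in these indices, so for them the pair $|p\rangle\pm i|q\rangle$ also gives $\tilde\Xi_{pp}\approx-\tilde\Xi_{qq}$. Transferring back to $\Xi$ proves the lemma. ∎

We now derive (18) from the invariance of the Haar measure, a device familiar from Ref. [13]. For $p\ne r$, let $\partial$ be the derivative with respect to $h$ in the direction $[\,|r\rangle\langle p|,h\,]$. It is a complex combination of two infinitesimal unitary rotations, so $\mathbb E\,\partial(\cdot)=0$. We have $\partial G=[J_{rp},G]+G\,(V\otimes[J_{rp},P])\,G$. By (14),

$$2^{-1/2}\,\partial G_{pr,pp}=G_{pp,pp}-G_{pr,pr}+G_{pr,pr}VG_{pp,pp}-G_{pr,rr}VG_{pr,pp},\tag{23}$$

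$$2^{-1/2}\,\partial s(w')=\partial_{w'}\,\mathrm{Tr}\,V\big(G_{pp,pr}(w')-G_{pr,rr}(w')\big).\tag{24}$$

Apply $\mathbb E\,\partial=0$ to $G_{pr,pp}(w)\prod_js(w_j)$, and average over $p\neq r$. The terms containing $G_{pr,rr}$ are contractions of $\Xi^3_{pp}$ or its derivatives, and are negligible.

Averaging $\Xi^1_{pp}\approx\Xi^1_{qq}$ over $q$ gives $n^{-1}\sum_rG_{pr,pr}\approx m$. So the average of (23) is $\approx d-m+mVd$. After substituting (22), this is a quadratic polynomial in $s$ with leading coefficient $\mu V\nu$. It vanishes at $s=i$ and $s=-i$, where $(m,d)$ equals $(m_*,d_*)$ and $(m_*^*,d_*^*)$. Therefore

$$d-m+mVd\approx\mu V\nu\,\big(s(w)^2+1\big).\tag{25}$$

The remaining term is the average of $G_{pr,pp}(w)\,\mathrm{Tr}\,VG_{pp,pr}(w')$. Averaging $\Xi^2_{pp}\approx\Xi^2_{qq}$ over $q$, with $\alpha=\beta=pp$, allows us to replace the state $pr$ by a uniformly chosen basis state. By (20) and (21), the term is then

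$$\approx\sum_{i,j\in W}c_i(w)c_j(w')\,\langle\psi_i\psi_j^*\rangle\,V\,\langle\psi_j\psi_i^*\rangle_P\approx\mu V\nu\sum_{j\in W}c_j(w)c_j(w')\approx\mu V\nu\,\frac{s(w)-s(w')}{w-w'}.\tag{26}$$

In the last step we extended the sum to all $j$ and expanded it into four divided differences of $s$. The added tail and the three differences involving $i\ell$ are $O_\prec(1/\ell)$.

Equations (23)–(26) show that $\mu V\nu$ times the left side of (18) is $O(n^{-c})$. Since $\mu,\nu\ge c$ and $V\neq0$, this proves (18).

The criterion of Ref. [8] thus applies along every sequence of good spectra and energies $E_0$. By Lemma 1 we may average over the spectrum and over $E_0\in I$. The law of $E$ is then within $o(1)$ in total variation of the uniform law on $I$, and $\rho(E)/\rho(E_0)\to1$. This proves part (i) and completes the proof of the theorem. ∎

We close with some comments on the scope of the result. In the language of Ref. [4], Wigner–Dyson statistics extends over any fixed number of two-particle level spacings, for either sign and any fixed strength of the interaction. The mechanism agrees with the block picture of Refs. [2,4]. The damping $-\mathrm{Im}\,\sigma$ is of order $1/n$, while the level spacing is of order $1/n^2$. By (5), the damping is quadratic in $U$ at weak coupling and remains $O(1/n)$ uniformly in $U$; such a saturation was seen numerically for the rigidity scale in two dimensions [4].

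Assumption (A) cannot be dropped from part (ii), since a projector commuting with $\Omega$ and $V$ is conserved by $H$. The order of limits also matters. We have not determined how fast $L$ may grow with $n$, so we obtain no formula for the two-particle localization length. The single-orbital lattice, orthogonal symmetry and more than two particles are not covered.

In summary, for a fixed connected lattice with a generic potential and a large GUE cross-section, any nonzero Hubbard interaction produces energy-averaged GUE statistics in the interacting sector, at energies where all channels are open. It also spreads almost all of these eigenstates over the whole lattice, although the one-particle states may be strongly localized.

&nbsp;

[1] D. L. Shepelyansky, Phys. Rev. Lett. **73**, 2607 (1994).

[2] Y. Imry, Europhys. Lett. **30**, 405 (1995).

[3] K. M. Frahm, Eur. Phys. J. B **89**, 115 (2016).

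[4] D. Weinmann and J.-L. Pichard, Phys. Rev. Lett. **77**, 1556 (1996).

[5] B. Landon, P. Sosoe and H.-T. Yau, Adv. Math. **346**, 1137 (2019).

[6] Z. Che and B. Landon, *Local spectral statistics of the addition of random matrices*, arXiv:1701.00513.

[7] Z. Fan and R. Ma, *Kronecker-product random matrices and a matrix least squares problem*, arXiv:2406.00961.

[8] P. Bourgade and J. Huang, *Loop Equations Characterize Random Matrix Statistics*, arXiv:2607.07617.

[9] F. Götze and A. Tikhomirov, Cent. Eur. J. Math. **3**, 666 (2005).

[10] F. Benaych-Georges and A. Knowles, *Lectures on the local semicircle law for Wigner matrices*, arXiv:1601.04055.

[11] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019), Chap. 5; L. Gross, Amer. J. Math. **97**, 1061 (1975).

[12] G. Cipolloni, L. Erdős and D. Schröder, Commun. Math. Phys. **388**, 1005 (2021).

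[13] L. Pastur and V. Vasilchuk, Commun. Math. Phys. **214**, 249 (2000).
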